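\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}

\title{Two-sided linear bounds on the information transfer in sigmoidal
channels with arbitrary connectivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korutcheva and Del Prete expanded the information transmitted by a noisy
two-layer network with Gaussian inputs in powers of the non-linearity, with the
aim of connecting linear and binary channels for any connectivity matrix. We
approach the same problem by enclosing the network between two linear networks
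with the same connectivities. Suppose first that there is no input noise. For a
smooth increasing transfer function, the two linear gains are the geometric mean
and the root mean square of its slope, and in general neither can be improved.
Our main result is uniform in the steepness. Let the transfer function be
monotone and bounded, the output noise not small, and the thresholds optimized
or suitably randomized. Then the information lies between the values that one
linear network transmits at two noise levels, whose ratio is an absolute
constant. The gains of this network solve a self-consistent equation. With input
noise, these bounds hold separately for the output entropy and for the
equivocation. As applications we obtain a closed formula for binary units with
such thresholds and no input noise, valid up to an absolute constant in its
argument, and a uniform bound on the error of the first order cubic
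approximation.
\end{abstract}

\section{Introduction}

The information that a layer of noisy units transmits about a Gaussian signal
was first computed in two extreme cases. For linear units it is the logarithm of
a determinant, whatever the connectivities are \cite{vH,CGPN}. For binary units
it was obtained for large networks with random connectivities \cite{NP,TKP}.

Korutcheva, Del Prete and Nadal \cite{KDN} computed the first correction to the
linear result due to a weak non-linearity. Korutcheva and Del Prete \cite{KD}
then gave diagrammatic rules for all orders. Their goal was a theory that covers
the range between the two extremes and, like the linear formula, applies to any
architecture. For random connectivities they found that the non-linearity lowers
the information. The series is formal, and no bound on its remainder was given.

Later work has made the random case rigorous. The limit of the information per
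unit is known for connectivities with independent entries \cite{BKMMZ}, and
universality theorems for estimators and algorithms reach some dependent and
deterministic matrices \cite{MS,GJKP}. Less is known about a given matrix. The
Fisher information gives an upper bound \cite{Efr}, which is accurate for a fixed
number of inputs and many smooth units \cite{BN}, but which diverges for binary
units. The bounds of Haussler and Opper \cite{HO} differ only by a constant
factor in the noise, but they are non-Gaussian integrals over the whole input
space. Without input noise, the contraction theorem of Aishwarya and Li
\cite{AL} compares the network with the linear ones whose gains are the infimum
and the supremum of the slope. For a saturating unit the infimum is zero.

Here we bound the information from both sides by that of linear networks, for
every size and every connectivity matrix. Theorem~\ref{smooth} concerns smooth
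increasing transfer functions, and replaces the extreme slopes by the best
possible averages. Theorem~\ref{main}, our main result, concerns all monotone
transfer functions bounded by one, at output noise variance at least $1/2$, with
optimal or suitably random thresholds. Its two bounds differ by an absolute
factor in the noise, whatever the steepness. The gain of each unit is a mean
secant slope, taken over an interval as wide as the uncertainty that the linear
network itself leaves on the field of that unit. Both theorems bound the output
entropy and the equivocation separately. They therefore enclose the information
itself when there is no input noise, and otherwise determine it up to an additive
error proportional to an effective number of dimensions.

We then examine three regimes. For an increasing cubic transfer function we bound
the whole remainder after the first order term of \cite{KDN,KD}. For binary units
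with the above thresholds and no input noise, the principal minors in the linear
formula are replaced by their square roots. Finally we follow the crossover
between the linear and the binary behaviour in a network with a power-law
spectrum.

\section{The model}

We use the network of \cite{KD}, allowing for thresholds and for different
numbers of inputs and outputs. The $n$ inputs $x$ are centred Gaussian with
covariance $C$. The input noise $\nu$ and the output noise $z$ are independent
centred Gaussian vectors with covariances $b_0\id$ and $b\id$, where $b_0\ge0$,
$b>0$ and $\id$ is the identity. The $N$ outputs are
\be
V_i=G(h_i+\theta_i)+z_i,\qquad h=J(x+\nu),
\ee
where $J$ is any real $N\times n$ matrix. The thresholds $\theta_i$ are known to
the receiver, and they vanish in \cite{KD}. The covariance of the fields $h$, and
their covariance given $x$, are
\be
A=JCJ^T+b_0JJ^T,\qquad B=b_0JJ^T .
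\ee
We discard units with no input, so that $s_i=\sqrt{A_{ii}}>0$. Brackets denote
averages, $H$ is the differential entropy, and logarithms are natural.

The mutual information $I=I(x;V)$ is the output entropy minus the equivocation:
\be
I=\Phi_A-\Phi_B,\qquad \Phi_A=H(V)-H(z),\qquad \Phi_B=H(V|x)-H(z).
\ee
To treat the two terms together, let $X$ stand for $A$ or $B$ and write
\be
h=\mu+M\xi,\qquad MM^T=X,\qquad \Phi_X=H(V|\mu)-H(z)=I(\xi;V|\mu).
\ee
Here $\xi$ is a standard Gaussian vector of some dimension $m$, independent of
$\mu$. For $X=A$ we take $\mu=0$, and for $X=B$ we take $\mu=Jx$. If $b_0=0$,
then $I=\Phi_A$ and all terms with index $B$ are to be read as zero. In every
other case $X_{ii}>0$.

A linear unit of gain $g_i$ has \emph{precision} $\gamma_i=g_i^2/b$. Put
$\Gamma=\diag(\gamma_i)$ and $\gamma^S=\prod_{i\in S}\gamma_i$. For linear units
$\Phi_X$ equals
\be
L_X(\gamma)=\frac12\ln\det(\id+\Gamma X)=\frac12\ln\sum_{S}\gamma^S\det X_S ,
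\label{L}
\ee
where the sum runs over all sets of units, $X_S$ is a principal submatrix, and the
empty set contributes $1$. In this linear network the posterior covariance of
$\xi$ is $\Sigma=(\id+M^T\Gamma M)^{-1}$. We define
\be
\sigma_i^2=[M\Sigma M^T]_{ii},\qquad
c_i=\gamma_i\sigma_i^2=2\,\frac{\partial L_X}{\partial\ln\gamma_i},\qquad
d=\sum_ic_i .
\ee
Thus $\sigma_i\le s_i$ is the posterior standard deviation of $h_i$. The $c_i$
are the diagonal entries of
\be
\Pi=Q(\id+Q)^{-1},\qquad Q=\Gamma^{1/2}X\Gamma^{1/2}.
\label{Pi}
\ee
Hence $d\le\min(n,N,2L_X)$, and we call $d$ the effective dimension. Since
$A-B$ is positive semidefinite, (\ref{Pi}) also gives $c_i^B\le c_i^A\le1$ at
equal precisions.

The two expressions in (\ref{L}) show that $L_X$ is concave in $\gamma$ and convex
in $(\ln\gamma_i)$. With $c_i$ evaluated at $\gamma$, this gives
\be
\frac12\sum_ic_i\ln\frac{\gamma_i'}{\gamma_i}\le L_X(\gamma')-L_X(\gamma)\le
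\frac12\sum_ic_i\Big(\frac{\gamma_i'}{\gamma_i}-1\Big).
\label{tangent}
\ee
Finally, the definition of $\Sigma$ implies
\be
\sigma_i(\gamma)\le\sigma_i(a^2\gamma)\le\sigma_i(\gamma)/a\qquad(0<a\le1).
\label{scale}
\ee

\section{A non-perturbative approach to the mutual information}

In this section the thresholds are fixed and arbitrary, and $G$ has a continuous
derivative of at most polynomial growth. With $G_i'=G'(h_i+\theta_i)$ we put
\be
\gamma_i^-=\frac1b\exp\av{\ln G_i'^2},\qquad \gamma_i^+=\frac1b\av{G_i'^2}.
\ee

\subsection{Lower bound for the output entropy and for the equivocation}

Assume that $G'>0$ and that each $\av{\ln G_i'}$ is finite. We adapt Rioul's
proof of the entropy power inequality \cite{Rioul}. The estimate of the Jacobian
is of the kind used by Barthe \cite{Barthe}.

Let $g_i=\exp\av{\ln G'_i}$ and $D=\diag(g_i)$, and take $Q$, $\Pi$ and $c_i$ at
$\gamma^-$. Define
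\be
W=DM\xi+z,\qquad R=DM\xi-\Pi W .
\ee
The covariance of $W$ is $b(\id+Q)$, so $H(W)=H(z)+L_X(\gamma^-)$. Moreover
$\av{RW^T}=bQ-b\,\Pi(\id+Q)=0$, so $W$ is independent of $(R,\mu)$. In these
variables
\be
V=G\big(\mu+\theta+D^{-1}(\Pi W+R)\big)+(\id-\Pi)W-R .
\ee
At fixed $(R,\mu)$, the Jacobian matrix of the map $W\mapsto V$ is
\be
E\Pi+\id-\Pi=(\id+EQ)(\id+Q)^{-1},\qquad E=\diag(G_i'/g_i).
\label{jac}
\ee
For every positive diagonal $E$ this matrix has a positive determinant. By
(\ref{tangent}), the logarithm of the determinant is
\be
2L_X(E\gamma^-)-2L_X(\gamma^-)\ge\sum_ic_i\ln E_{ii}.
\label{logjac}
\ee
The map is injective. Indeed, by the mean value theorem for each unit, a
difference of two values of $V$ is a matrix of the form (\ref{jac}), with another
positive diagonal $E$, applied to the difference of the two values of $W$. We may
therefore change variables in the entropy. The right side of (\ref{logjac}) has
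mean zero, and so
\be
H(V|\mu)\ge H(V|\mu,R)\ge H(W),\qquad\text{that is,}\qquad \Phi_X\ge L_X(\gamma^-).
\ee

\subsection{Upper bounds from the Fisher information}

Monotonicity is not needed here. We use Stam's inequality \cite{Stam} in its
affine form: a density on $\mathbb R^m$ with finite Fisher information matrix
$\mathcal F$ has entropy at least $\frac m2\ln(2\pi e)-\frac12\ln\det\mathcal F$.

The gradient of the logarithm of the posterior density of $\xi$, given $(V,\mu)$,
is
\be
\psi=-\xi+\frac1bM^T\diag(G_i')\,z,\qquad
F=\av{\psi\psi^T}=\id+M^T\Gamma^+M .
\ee
Apply Stam's inequality to each posterior and average, using the concavity of
$\ln\det$. This gives $\Phi_X\le\frac12\ln\det F=L_X(\gamma^+)$, which is
Efroimovich's bound \cite{Efr}.

The difference $\Phi_A-\Phi_B$ can be bounded directly, by the projection argument
for Fisher information \cite{Zamir}. Take $X=A$ and $\xi=(\xi_1,\xi_2)$, with
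$x=C^{1/2}\xi_1$ and $\nu=\sqrt{b_0}\,\xi_2$. Split $\psi$ and $F$ into the
corresponding blocks. The posterior density and its gradient are bounded by a
polynomial times a Gaussian. Integration over $\xi_2$ therefore shows that
$\av{\psi_2|\xi_1,V}=0$, and that the logarithmic gradient of the posterior of
$\xi_1$ is
\be
\av{\psi_1|\xi_1,V}=\av{\psi_1-F_{12}F_{22}^{-1}\psi_2\,\big|\,\xi_1,V}.
\ee
By Jensen's inequality its second moment matrix is at most
$F_{11}-F_{12}F_{22}^{-1}F_{21}$, whose determinant is $\det F/\det F_{22}$. Since
$I=I(\xi_1;V)$ and $\frac12\ln\det F_{22}=L_B(\gamma^+)$, Stam's inequality now
gives $I\le L_A(\gamma^+)-L_B(\gamma^+)$. This difference is non-decreasing in
each precision, because $c_i^B\le c_i^A$. We have proved parts (a) and (b) of the
following statement.

\begin{theorem}\label{smooth}
Let $G$ have a continuous derivative of at most polynomial growth. Let $J$, $C$,
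$\theta$, $b_0\ge0$ and $b>0$ be arbitrary.
\begin{enumerate}
\item[(a)] $I\le L_A(\gamma^+)-L_B(\gamma^+)$. In particular, if $|G'|\le1$, the
network transmits no more than the one with $G(h)=h$.
\item[(b)] If $G'>0$ and each $\av{\ln G_i'}$ is finite, then for $X=A,B$
\be
L_X(\gamma^-)\le\Phi_X\le L_X(\gamma^+).
\label{sandwich}
\ee
\item[(c)] Fix $G$ with $0<\inf G'\le\sup G'<\infty$, and consider all networks
with $b_0=0$, $\theta=0$ and $A_{ii}=1$. No larger gain than $\exp\av{\ln G_i'}$
gives a lower bound, and no smaller gain than $\av{G_i'^2}^{1/2}$ gives an upper
bound, valid for all these networks and all $b$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (c)]
For one unit, $H(V)\to H(G(h))=H(h)+\av{\ln G'(h)}$ as $b\to0$. This proves the
first claim.

For the second, take $C=\id$ and let $J$ have rank $n$ and unit rows. Put
$T(x)=J^T\diag(G_i'^2)J$, and let $\hat x$ minimize $|V-G(J\hat x)|$. Since
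$x\mapsto G(Jx)$ is bi-Lipschitz, $|\hat x-x|$ is at most a constant times $|z|$.
Let $b\to0$ with $z/\sqrt b$ fixed. The stationarity equation for $\hat x$ shows
that $(\hat x-x)/\sqrt b$ converges to a vector which, given $x$, is centred
Gaussian with covariance $T(x)^{-1}$. Bound $H(x|V)$ by the cross entropy with the
Gaussian of mean $\hat x$ and covariance $b\,T(\hat x)^{-1}$. Dominated
convergence gives, for any common gain $g$,
\be
\liminf_{b\to0}\big[I-L_A(g^2/b)\big]\ge
\tfrac12\av{\ln\det T(x)}-\tfrac12\ln\det(g^2J^TJ).
\label{hr}
\ee
Now let $N\to\infty$, with the rows $u$ of $J$ equidistributed on the sphere. Then
$nJ^TJ/N\to\id$ and $nT(x)/N\to n\av{G'(u\cdot x)^2uu^T}_u$. The last matrix has
its spectrum in $[\inf G'^2,\sup G'^2]$, and by symmetry it has an eigenvalue of
multiplicity at least $n-1$. As $n\to\infty$ its normalized trace, and hence this
eigenvalue, tends in probability to $\av{G_i'^2}$. So the right side of (\ref{hr})
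is positive for some network whenever $g^2<\av{G_i'^2}$.
\end{proof}

\section{A self-consistent formalism for steep transfer functions}

When $G$ approaches a step, $\gamma^-$ tends to zero and $\gamma^+$ diverges. We
therefore let the gains depend on the connectivities. In this section $G$ is any
non-decreasing, non-constant function with $|G|\le1$, and $b\ge1/2$.

We measure the response of unit $i$ to a displacement $\sigma$ of its field by
\be
\delta_i(\sigma)=\max_t\frac1{s_i}\int_t^{t+s_i}\big[G(y+\sigma)-G(y)\big]^2dy ,
\ee
and we fix the precisions by the equations
\be
\gamma_i=\frac{\delta_i(\sigma_i)}{b\,\sigma_i^2},\qquad
\sigma_i^2=\big[X(\id+\Gamma X)^{-1}\big]_{ii}.
\label{sc}
\ee
Equivalently, $c_i=\delta_i(\sigma_i)/b$. For a step function the $c_i$ are a
regularized form of the $\ell_1$ Lewis weights \cite{Lewis}.

A solution always exists. The function $\delta_i$ is non-decreasing and satisfies
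$0<\delta_i(\sigma)\le4\sigma/s_i$ for $\sigma>0$. By Minkowski's inequality
$\sqrt{\delta_i}$ is subadditive, so $\delta_i$ is continuous and
\be
\delta_i(\sigma')\le(1+\sigma'/\sigma)^2\,\delta_i(\sigma).
\label{subadd}
\ee
On the cube $0\le\gamma_i\le\bar\gamma$ we have
$\sigma_i^2\ge X_{ii}/(1+\bar\gamma\|X\|)$. Hence the right side of the first
equation in (\ref{sc}) is continuous, positive and $O(\bar\gamma^{1/2})$ for large
$\bar\gamma$, and Brouwer's theorem applies. From now on $\gamma$ is any solution.

\subsection{Upper bound at arbitrary thresholds}

Let $Y$ be the output of the linear network with precisions $\gamma$ and with its
own independent noise. By the chain rule and the independence of the $z_i$,
\be
\Phi_X\le L_X(\gamma)+\sum_iI(h_i;V_i|Y,\mu)\le
L_X(\gamma)+\frac1{2b}\sum_i\av{\Var\big(G(h_i+\theta_i)\,\big|\,Y,\mu\big)}.
\label{chain}
\ee
The mean conditional variance is half the mean squared difference of $G$ between
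two conditionally independent copies of $h_i$. Their difference $\Delta$ has
variance $2\sigma_i^2$. Their midpoint is independent of $\Delta$, and has a
centred Gaussian density $p$ of variance at least $s_i^2/2$.

Cut the line at the multiples of $s_i$. The suprema of $s_ip$ over the resulting
intervals sum to at most $1+2s_ip(0)<3$. So the mean squared difference given
$\Delta$ is at most $3\delta_i(|\Delta|)$. Since
$\av{(1+|\Delta|/\sigma_i)^2}<6$, (\ref{subadd}) shows that the mean conditional
variance is at most $9\delta_i(\sigma_i)=9bc_i$. With (\ref{tangent}) we obtain,
for all thresholds,
\be
\Phi_X\le L_X(\gamma)+\tfrac92\,d\le L_X(e^9\gamma).
\label{upper}
\ee

\subsection{Lower bound at random thresholds}

Choose points $t_i$ such that
\be
\frac1{s_i}\int_{t_i-s_i}^{t_i+s_i}\big[G(y+\sigma_i)-G(y)\big]^2dy\ge
\delta_i(\sigma_i),
\label{centre}
\ee
and draw the thresholds independently with the densities
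\be
\frac1{2s_i}\,e^{-|\theta_i-t_i|/s_i}.
\label{laplace}
\ee
If $G$ is odd and concave on the positive axis, as $\tanh(\beta h)$ and $\sign h$
are, we take $t_i=0$. This is allowed because the integrand in (\ref{centre}) is
then symmetric and unimodal about $-\sigma_i/2$, and $\sigma_i\le s_i$.

The proof reveals the outputs gradually. Lemma~\ref{bl} shows that while little
information has been collected, the fields remain uncertain. Lemma~\ref{unit}
shows that a unit whose field is uncertain brings new information. In both, the
uncertainty is measured by an entropy, so nothing has to be known about the shape
of the posterior.

\begin{lemma}\label{bl}
Let $U$ be any observation that includes $\mu$ and has $I(\xi;U)<\infty$, and put
$\tau_i=e^{H(h_i|U)}$. Then for any positive precisions $\gamma'$,
\be
\sum_ic_i(\gamma')\ln\frac{\tau_i}{\sigma_i(\gamma')}\ge L_X(\gamma')-I(\xi;U).
\ee
\end{lemma}

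\begin{proof}
We use the entropy form \cite{CCE} of the geometric Brascamp--Lieb inequality. If
unit vectors $u_j$ and positive weights $w_j$ satisfy $\sum_jw_ju_ju_j^T=\id$,
then
\be
H(Z)\le\sum_jw_jH(u_j\cdot Z)
\label{BL}
\ee
for every random vector $Z$ with finite variance and finite entropy. Its use in a
position of Lewis type goes back to Ball's volume estimates \cite{Ball}.

Evaluate $\Sigma$, $\sigma_i$, $c_i$ and $d$ at $\gamma'$. Let $\lambda_k\in(0,1]$
and $e_k$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Let $M_i$
be the $i$th row of $M$, written as a column. The vectors
$u_i=\Sigma^{1/2}M_i/\sigma_i$ have unit length, and
\be
\sum_ic_iu_iu_i^T+\sum_k\lambda_ke_ke_k^T
=\Sigma^{1/2}(M^T\Gamma'M+\id)\Sigma^{1/2}=\id .
\ee
Taking the trace gives $d=\sum_k(1-\lambda_k)$. Put $Z=\Sigma^{-1/2}\xi$ and
$H_0=\frac12\ln(2\pi e)$. Then
\begin{gather*}
H(Z|U)=mH_0+L_X(\gamma')-I(\xi;U),\\
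H(u_i\cdot Z|U)=\ln(\tau_i/\sigma_i),\qquad
H(e_k\cdot Z|U)\le H_0-\tfrac12\ln\lambda_k .
\end{gather*}
Apply (\ref{BL}) to the conditional laws of $Z$ and average. Since
$-\lambda\ln\lambda\le1-\lambda$, we find
\[
\sum_ic_i\ln(\tau_i/\sigma_i)\ge L_X(\gamma')-I(\xi;U)+\big(H_0-\tfrac12\big)d ,
\]
and $H_0>\frac12$.
\end{proof}

The second lemma involves the increasing function $\chi(y)=y^2/(1+y)$, which is at
most $\min(y,y^2)$. It satisfies
\be
\chi(qy)\ge q\,\chi(y)\quad(q\ge1),\qquad \chi(qy)\ge q^2\chi(y)\quad(0<q\le1).
\label{chi}
\ee
Moreover $\chi(e^u)$ is convex in $u$, its second derivative being
$e^u[1+(e^u-1)/(1+e^u)^3]$.

\begin{lemma}\label{unit}
Let $\theta_i$ have the density (\ref{laplace}), and let $(\theta_i,z_i)$ be
independent of $(h_i,U)$. If $\tau>0$ and $H(h_i|U)\ge\ln\tau$, then
\be
I(h_i;V_i|U,\theta_i)\ge\kappa\,c_i\,\chi(\tau/\sigma_i),
\ee
where $\kappa\in(0,1)$ is an absolute constant.
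\end{lemma}

\begin{proof}
Drop the index $i$ and write $\delta=\delta_i(\sigma_i)=bc_i$. After rescaling the
field and translating $G$, we may assume $s=1$ and $t=0$. Then $h$ is standard
Gaussian, $\sigma\le1$ and $\tau\le\sqrt{2\pi e}$. Define
\be
\rho(u,v)=\av{[G(v+\theta)-G(u+\theta)]^2}_\theta,\qquad
r(\epsilon)=\rho(0,\epsilon).
\ee
The function $\sqrt\rho$ obeys the triangle inequality. The monotonicity of $G$
and the form of the threshold density give, respectively,
\begin{gather}
\rho(u,w)\ge\rho(u,v)+\rho(v,w)\qquad(u\le v\le w),\label{super}\\
e^{-|u|}r(\epsilon)\le\rho(u,u+\epsilon)\le e^{|u|}r(\epsilon).\label{shift}
\end{gather}

We first compare different scales. By (\ref{centre}), $r(\sigma)\ge\delta/(2e)$.
If $\sigma\le\epsilon\le1$, then (\ref{super}) and (\ref{shift}) give
$r(\epsilon)\ge e^{-1}\lfloor\epsilon/\sigma\rfloor r(\sigma)$. If
$\epsilon<\sigma$, the triangle inequality and (\ref{shift}) give
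$r(\sigma)\le e\lceil\sigma/\epsilon\rceil^2r(\epsilon)$. In both cases
\be
r(\epsilon)\ge\frac{\delta}{8e^2}\,\chi(\epsilon/\sigma)\qquad(0<\epsilon\le1).
\label{reps}
\ee

Next let $\Lambda(u)=\int_0^ue^{-|y|}dy$. For $\epsilon\le1$ we have
$\Lambda(u+\epsilon)-\Lambda(u)\le e\,\epsilon\,e^{-|u|}$. Cut the interval
between $u$ and $v$ into pieces of length $\epsilon$ and one shorter piece, on
which $\Lambda$ varies by at most $\epsilon$. Then (\ref{super}) and
(\ref{shift}) yield
\be
\rho(u,v)\ge\frac{r(\epsilon)}{e\,\epsilon}
\big(|\Lambda(v)-\Lambda(u)|-\epsilon\big).
\label{linear}
\ee

Let $h'$ be a conditionally independent copy of $h$ given $U$, and put
$Z=\Lambda(h)-\Lambda(h')$. The Laplace law maximizes the entropy at fixed
$\av{|Z|}$, so
\[
\ln\big(2e\av{|Z|}\big)\ge H(Z)\ge H(\Lambda(h)|U)=H(h|U)-\av{|h|}\ge\ln\tau-1 .
\]
Choose $\epsilon=\tau/(4e^2)$, which is less than $1$. Then $\av{|Z|}\ge2\epsilon$.
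By (\ref{linear}), (\ref{reps}) and (\ref{chi}),
\be
\av{\Var\big(G(h+\theta)\,\big|\,U,\theta\big)}=\tfrac12\av{\rho(h,h')}
\ge\frac{r(\epsilon)}{2e}\ge\frac{\delta}{256\,e^7}\,\chi(\tau/\sigma).
\label{var}
\ee

It remains to convert variance into information. Let $y$ be any random variable in
$[-1,1]$, independent of $z$, and let $P(y)$ be the probability that $y+z>0$ given
$y$. On $[-1,1]$ we have $P'^2\ge e^{-1/b}/(2\pi b)$. Pinsker's inequality and
$b\ge1/2$ give
\[
I(y;y+z)\ge I\big(y;\sign(y+z)\big)\ge2\Var P(y)\ge\frac{\Var y}{\pi e^2b}.
\]
Apply this to $y=G(h+\theta)$, conditionally on $(U,\theta)$, and use (\ref{var}).
The lemma follows with $\kappa=1/(256\pi e^9)$.
\end{proof}

We now combine the lemmas through a random erasure of the outputs, as in the area
theorems of coding theory \cite{MMU}. Let the set $S$ contain each unit
independently with probability $t\in[0,1]$, and put
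\be
U=(\mu,\theta,S,V_S),\qquad \phi(t)=I(\xi;U),\qquad \tau_i=e^{H(h_i|U)} .
\ee
The function $\phi$ is a polynomial, with $\phi(0)=0$ and
$\phi(1)=\av{\Phi_X}_\theta$. Let $U_i$ be $U$ with everything concerning unit $i$
removed: its threshold, its output and its membership in $S$. Differentiating with
respect to the probability of keeping each unit gives
\[
\phi'(t)=\sum_iI(h_i;V_i|U_i,\theta_i).
\]
The pair $(\theta_i,z_i)$ is independent of $(h_i,U_i)$, and
$H(h_i|U_i)\ge\ln\tau_i$. By Lemma~\ref{unit},
\be
\phi'(t)\ge\kappa\sum_ic_i\,\chi(\tau_i/\sigma_i).
\label{ode}
\ee

For $t>0$ we compare with the linear network of precisions $a^2\gamma$, where
$a=\kappa t/2$. Denote its parameters by $\tilde\sigma_i$, $\tilde c_i$ and
$\tilde d$. By (\ref{scale}) the ratio $q_i=\tilde\sigma_i/\sigma_i$ lies in
$[1,1/a]$, so that $\tilde c_i=a^2q_i^2c_i\le aq_ic_i$. Hence (\ref{chi}) and
(\ref{ode}) imply
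\be
\phi'(t)\ge\frac\kappa a\sum_i\tilde c_i\,\chi(\tau_i/\tilde\sigma_i).
\ee
Suppose that $\phi(t)\le L_X(a^2\gamma)$. Lemma~\ref{bl} then gives
$\sum_i\tilde c_i\ln(\tau_i/\tilde\sigma_i)\ge0$. By Jensen's inequality for
$\chi(e^u)$,
\be
\phi'(t)\ge\frac\kappa a\,\tilde d\,\chi(1)=\frac{\kappa\tilde d}{2a}
=\frac{d}{dt}L_X(a^2\gamma).
\ee
So the difference $\phi(t)-L_X(a^2\gamma)$ vanishes at $t=0$ and has a non-negative
derivative wherever it is negative. It is therefore never negative, and
$\phi(1)\ge L_X(\kappa^2\gamma/4)$. Together with (\ref{upper}) this proves our
main result, with $K=4/\kappa^2$.

\begin{theorem}\label{main}
There is an absolute constant $K$ with the following property. Let $G$ be
non-decreasing and non-constant with $|G|\le1$, let $b\ge1/2$, and let $n$, $N$,
$J$, $C$ and $b_0$ be arbitrary. For $X=A$ or $B$, let $\gamma$ be any solution
of (\ref{sc}). Then
\be
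L_X(\gamma/K)\le\av{\Phi_X}_\theta\le\sup_\theta\Phi_X\le L_X(K\gamma),
\label{mainbound}
\ee
where the average is over the thresholds (\ref{laplace}). If $b_0=0$, these are
bounds on the mutual information $I=\Phi_A$.
\end{theorem}

By concavity, both middle terms of (\ref{mainbound}) lie within a factor $K$ of
$L_X(\gamma)$. By (\ref{tangent}) and (\ref{upper}), they also differ from it by
at most $\frac12d\ln K$. The relative error therefore tends to zero when the
information per effective dimension grows.

If $G$ is odd and concave on the positive axis, the same threshold distribution
serves for $A$ and for $B$. With input noise we then have
\be
\Big|\av{I}_\theta-L_A(\gamma^A)+L_B(\gamma^B)\Big|\le\tfrac12(d_A+d_B)\ln K ,
\ee
where $\gamma^A$ and $\gamma^B$ solve (\ref{sc}) for $X=A$ and $X=B$, and $d_A$,
$d_B$ are the corresponding effective dimensions.

Neither restriction in the theorem can simply be dropped. Take $N$ identical sign
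units with equal thresholds, $A_{ii}=1$ and $b_0=0$. They transmit at most $\ln2$.
Yet $\gamma_i\ge4/b$, so $L_A(\gamma/K)$ diverges as $N\to\infty$. For $N=1$ it
also diverges as $b\to0$, while no threshold gives more than $\ln 2$.

\section{A detailed analysis of the cubic, binary and intermediate regimes}

\subsection{The cubic non-linearity}

Let $G(h)=h+g_0h^3$ with $g_0\ge0$, and let $\theta=0$. Then
$G_i'=1+\epsilon_iu^2$, where $\epsilon_i=3g_0A_{ii}$ and $u$ is standard
Gaussian. Hence
\[
\av{\ln G_i'}\ge\epsilon_i-\tfrac32\epsilon_i^2,\qquad
\av{G_i'^2}=1+2\epsilon_i+3\epsilon_i^2 .
\]
Insert these in (\ref{sandwich}), and use (\ref{tangent}) at the precisions $1/b$,
where $c_i^X=[X(X+b\id)^{-1}]_{ii}$. The result is
\[
\Big|\Phi_X-L_X(1/b)-\sum_ic_i^X\epsilon_i\Big|\le\frac32\sum_ic_i^X\epsilon_i^2 .
\]
Let $I_0$ be the information at $g_0=0$. For every network, all noise levels and
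every $g_0\ge0$, we conclude that
\be
\Big|I-I_0-3g_0\sum_iA_{ii}(c_i^A-c_i^B)\Big|\le27g_0^2\sum_ic_i^AA_{ii}^2 .
\label{cubic}
\ee

The term linear in $g_0$ is the one found in \cite{KDN,KD}, up to the sign
convention for $g_0$. The right side is at most $27g_0^2N\max_iA_{ii}^2$. In
\cite{KD} a subset of the second order diagrams gave a contribution growing as
$N^2$ at bounded field variances. By (\ref{cubic}), the full second order term
cannot have this growth.

For large $g_0$ the bounds (\ref{sandwich}) remain close to each other. Minkowski's
inequality gives $\av{G_i'^2}^{1/2}\le1+\sqrt3\,\epsilon_i$. The superadditivity
of the geometric mean gives $\exp\av{\ln G_i'}\ge1+\epsilon_i\exp\av{\ln u^2}$.
The logarithm of the ratio of the two gains is thus at most
$\frac12\ln3-\av{\ln u^2}<1.82$. By Theorem~\ref{smooth} and (\ref{tangent}), for
all $g_0\ge0$,
\be
0\le L_A(\gamma^+)-L_B(\gamma^+)-I\le1.82\,d_A(\gamma^+).
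\ee

\subsection{The binary channel}

Let $G=\sign$ and $b_0=0$, and normalize the rows of $J$ so that $A_{ii}=1$. Then
$\delta_i(\sigma)=4\sigma$ for $\sigma\le1$, and (\ref{sc}) reads
$\gamma_i\sigma_i=\lambda$ with $\lambda=4/b$. These equations can be eliminated.
Define
\be
\mathcal W(w)=\ln\sum_Sw^S\sqrt{\det A_S},
\ee
and write $\mathcal W(\lambda)$ when all $w_i$ equal $\lambda$.

For any positive precisions put $w_i=\gamma_i\sigma_i=\sqrt{\gamma_ic_i}$. By
(\ref{L}), the numbers $p_S=e^{-2L_A(\gamma)}\gamma^S\det A_S$ form a probability
distribution, and
\[
e^{\mathcal W(w)}=e^{L_A(\gamma)}\sum_S\sqrt{p_S\,c^S}.
\]
This distribution is determinantal with kernel $\Pi$, which means that
$\sum_{S'\supseteq S}p_{S'}=\det\Pi_S$ \cite{KT}. Hadamard's inequality then gives
$p_S\le c^S$, so the last sum is at least $1$. By the Cauchy--Schwarz inequality
it is at most $\prod_i(1+c_i)^{1/2}\le e^{d/2}$. Therefore
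\be
L_A(\gamma)\le\mathcal W(w)\le L_A(e\gamma).
\label{wills}
\ee
Now let $\gamma$ solve (\ref{sc}). By (\ref{scale}), the precisions $K\gamma$ have
$w_i\le K\lambda$, and the precisions $\gamma/(eK)$ have $w_i\ge\lambda/(eK)$.
Since $\mathcal W$ is increasing, (\ref{wills}) gives, for any $K\ge1$,
\be
\mathcal W\big(\lambda/(eK)\big)\le L_A(\gamma/K),\qquad
L_A(K\gamma)\le\mathcal W(K\lambda).
\label{convert}
\ee

For binary units we can also cover $0\le b<1/2$, using the solution $\gamma$ for
$b=1/2$, where $\lambda=8$. The lower bound in (\ref{mainbound}) persists, since
reducing the noise cannot reduce the information. For the upper bound we use the
first inequality in (\ref{chain}). Its $i$th term is at most the conditional
entropy of the bit $\sign(h_i+\theta_i)$ given $Y$. Let $\eta(y)$ be the entropy
of $\sign(y+u)$ for a standard Gaussian $u$; this is an integrable function. If
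$\sigma_i^2\le1/2$, the conditional mean of $h_i$ has density less than $1$, and
the term is at most $\sigma_i\int\eta$. Otherwise it is at most
$\ln2\le\sigma_i$. As $c_i=8\sigma_i$, the bound (\ref{upper}) holds again, with
absolute constants.

In both ranges of $b$ we have $4\le\lambda(1+b)\le12$. So (\ref{convert}) gives
the following formula.

\begin{theorem}\label{binary}
There is an absolute constant $K'$ such that every network of sign units with
$b_0=0$, $A_{ii}=1$ and $b\ge0$ satisfies
\be
\mathcal W\Big(\frac1{K'(1+b)}\Big)\le\av{I}_\theta\le\sup_\theta I\le
\mathcal W\Big(\frac{K'}{1+b}\Big).
\ee
The average is over independent thresholds of density $\frac12e^{-|\theta_i|}$.
\end{theorem}

Thus the linear channel is governed by the sum of the principal minors of $A$, and
the binary channel by the sum of their square roots. The quantity
$e^{\mathcal W(\lambda)}$ is the sum of the intrinsic volumes, or Wills functional,
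of the zonotope $\lambda\sum_i[0,M_i]$. Zonoids are known to govern the number of
cells in random hyperplane tessellations \cite{SW}, and the Wills functional
appears in a different coding problem in \cite{Mourtada}.

\subsection{The crossover for a power-law spectrum}

Consider units on a ring, with $b_0=0$ and a fixed $b\ge1/2$. Let $A$ be circulant
with unit diagonal, and let its $j$th largest eigenvalue be
$\asymp Nj^{-\alpha}$, where $\alpha>1$. Take $G(h)=\tanh(\beta h)$ with
$\beta\ge1$. The symbol $\asymp$ denotes equality up to factors independent of $N$
and $\beta$.

For $\sigma\le1$ we have $\delta_i(\sigma)\asymp\min(\beta\sigma^2,\sigma)$. The
map in (\ref{sc}) preserves constant vectors, so it has a constant fixed point,
with $\gamma\asymp\min(\beta,1/\sigma)$. Put $k=(N\gamma)^{1/\alpha}$.

For large $N$ we have $1\le k\le N$. Indeed $\gamma$ is bounded below. If $k>N$,
then $\gamma\sigma^2=d/N\asymp1$; together with $\gamma\sigma=O(1)$ this gives
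$\gamma=O(1)$, a contradiction. Summing over the eigenvalues now gives
$L_A(\gamma)\asymp d\asymp k$, and $\sigma^2=d/(N\gamma)\asymp k^{1-\alpha}$. The
fixed point equation becomes $k^\alpha\asymp N\min(\beta,k^{(\alpha-1)/2})$. By
Theorem~\ref{main},
\be
\av{I}_\theta\asymp\sup_\theta I\asymp
\min\big\{(\beta N)^{1/\alpha},\,N^{2/(\alpha+1)}\big\}.
\ee
At fixed steepness the information grows as $N^{1/\alpha}$, as it does for linear
units. It crosses over to the faster binary growth when $\beta$ is of order
$N^{(\alpha-1)/(\alpha+1)}$.

\section{Conclusions}

We have compared a layer of non-linear units with linear layers that have the same
connectivities, for Gaussian inputs and without any assumption on the size or the
structure of the network.

For smooth transfer functions the comparison settles two points raised by the
expansion of \cite{KD}. A slope bounded by one never increases the information,
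for any architecture and with any input noise. For an increasing cubic
non-linearity, the first order term has a remainder at most proportional to the
effective dimension, at bounded field variances.

For bounded monotone units with output noise that is not small, and with optimal
or suitably random thresholds, the single equation (\ref{sc}) describes the whole
range from nearly linear to binary units, up to an absolute factor in the noise.

The value of $K$ given by our proof is very large. Theorems~\ref{main} and
\ref{binary} therefore determine orders of growth and high resolution asymptotics,
and not numerical values. With input noise our error is additive, and it may exceed
the information when the signal is weak. We have not obtained a multiplicative
bound in that case, nor a bound uniform in the steepness for prescribed
thresholds.

\end{document}
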